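# HIGHER ORDER INVEXITY CRITERIA AND THE HÖLDER EXPONENT OF THE KERNEL

Claude

*Autonomous unpublished manuscript*

Let $F$ be a map between Euclidean spaces with locally Lipschitz derivative, let $Q$ be a convex cone containing the origin, and let $m\geqslant2$. We show that local $Q$-invexity of $F$ at $x_0$ survives all perturbations of order $o(\|x-x_0\|^m)$ exactly when the Lagrangians of $F$ have uniform growth of order $m$. For $m=2$ this growth yields a kernel of class $C^{11}$, whatever the cone. For $m>2$ it yields a kernel with Hölder exponent $2\theta+4(1-\theta)/m$, provided that $Q$ and $F'(x_0)$ satisfy an error bound with exponent $\theta\in[0,1)$. No larger exponent is valid under these hypotheses. Maps with Hölder continuous derivative are also covered.

## 1. INTRODUCTION

Let $Q$ be a convex cone in $Y=R^k$ which contains the origin and need not be closed. Let $F$ map $X=R^n$ into $Y$, and put $J=F'(x_0)$. A map $\eta$ with values in $X$ is a *kernel* for $F$ if

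$$F(x)-F(x_0)-J\eta(x)\in Q \tag{1.1}$$

for all $x$ near $x_0$. When a kernel exists, $F$ is called *$Q$-invex near $x_0$*. The notion comes from Hanson [6] and Craven [2], and Craven gave second order criteria for it when $F$ and $\eta$ are of class $C^2$.

Sach and Phuong [14] extended these criteria to $C^{11}$-maps, that is, maps with locally Lipschitz derivative. Let $\partial^2F(x_0)$ be the product of the generalised Hessians [7] of the components of $F$, and let

$$Q_1=\{y\in Q^+:\ \|y\|=1,\ J^Ty=0\},$$

where $Q^+$ is the positive polar cone. The sufficiency part of their Theorem 3.1 starts from a given $C^{11}$-map $\eta$ which satisfies a first order condition and

$$(\forall v\neq0)(\forall M\in\partial^2F(x_0))(\forall M'\in\partial^2\eta(x_0))\qquad (M-JM')[v,v]\in\operatorname{int}\overline{\operatorname{cone}}\,(Q+J\eta(x_0)). \tag{1.2}$$

It produces a kernel $\eta(\cdot)+\lambda(\cdot)\eta(x_0)$, with no regularity asserted for $\lambda$. They note in Remark 3.3 that it is hard to know whether such an $\eta$ exists. Their Theorem 3.2 therefore uses the condition

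$$(\forall v\neq0)(\forall M\in\partial^2F(x_0))(\forall y\in Q_1)\qquad\langle y,M[v,v]\rangle>0, \tag{1.3}$$

but then nothing is known about the kernel. The necessary conditions in both theorems are weaker than the sufficient ones: they involve only some $M$, and they are not strict.

Here we construct the kernel instead of assuming it, and we determine how smooth it can be made. We replace (1.2) and (1.3) by the following growth condition on the Lagrangians $\langle y,F\rangle$: for some $c,\gamma>0$,

$$(\forall y\in Q_1)(\forall\,\|v\|\leqslant\gamma)\qquad\langle y,F(x_0+v)-F(x_0)\rangle\geqslant c\|v\|^m. \tag{$G_m$}$$

This is a uniform version of the isolated minimum of order $m$ (see Auslender [1]). It is necessary and sufficient for a stable form of invexity.

Condition $(G_2)$ follows from (1.2) or (1.3), and for every cone it gives a $C^{11}$-kernel with $\eta(x_0)=0$ and $\eta'(x_0)=I$. Larger values of $m$ cover degenerate cases which second order tests cannot decide. Suppose that $F'$ is Hölder continuous with exponent $s-1\in(0,1]$, that $m>s$, and that the error bound $(E_\theta)$ of Section 2 holds with $0\leqslant\theta<1$. Then $(G_m)$ gives a kernel with exponent

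$$\alpha=s\theta+(1-\theta)\frac{s^2}{m}, \tag{1.4}$$

and this value cannot be increased. For instance, $(E_0)$ holds whenever $Q$ is closed and $Q\cap J(X)=\{0\}$. For $C^{11}$-maps the exponent is then $4/m$, and this is already optimal for polynomial maps and a product of second order cones and half-lines.

Section 2 introduces the error bound and proves an approximation lemma. Section 3 contains the criteria, and Section 4 shows that they are sharp. Section 5 treats particular cones and compares the results with work on smooth selections. For other questions about kernels see Smart [15] and Nishioka [13].

## 2. PRELIMINARIES

Fix $s\in(1,2]$. A map is of class $C^{1,s-1}_{x_0}$ if, near $x_0$, it is differentiable and its derivative is Hölder continuous with exponent $s-1$. The letter $C$ denotes constants which may change from line to line.

Write $\Delta_h^2u(x)=u(x+h)-2u(x)+u(x-h)$. For $0<\alpha\leqslant2$, a map is *of class $\Lambda^\alpha$* near $x_0$ if it coincides there with a bounded continuous map $u$ on $X$ such that

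$$\|\Delta_h^2u(x)\|\leqslant C\|h\|^\alpha\qquad(x,h\in X).$$

This is the class $C^{0,\alpha}$ for $\alpha<1$, the Zygmund class for $\alpha=1$, and $C^{1,\alpha-1}$ for $1<\alpha<2$ [16, Chapter V, §4]. For $\alpha=2$ it is $C^{11}$, as one sees by mollifying $u$. The classes decrease as $\alpha$ increases.

Let $P$ be the orthogonal projection of $Y$ onto $W=J(X)^\perp$, and set

$$K=P(Q),\qquad\Gamma=J(X)+Q=J(X)+K,\qquad g(v)=F(x_0+v)-F(x_0)-Jv.$$

Thus $F$ is $Q$-invex near $x_0$ exactly when $Pg(v)\in K$ for small $v$. Interiors of subsets of $W$ are taken in $W$.

For $0\leqslant\theta<1$, we say that $(E_\theta)$ holds if there is $\kappa>0$ with the following property. For all $q\in Q$ and $z\in K$ there is $q'\in Q$ such that

$$Pq'=z,\qquad\|q'-q\|\leqslant\kappa\|z-Pq\|^\theta(\|q\|+\|z\|)^{1-\theta}, \tag{$E_\theta$}$$

where $0^0=1$. The condition depends only on $Q$ and $J(X)$. It is a Hölder version of Hoffman's bound [8], uniform in the right-hand side; see [11] for Hölder error bounds with a fixed right-hand side.

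Taking $q=0$ shows that every $z\in K$ has a preimage in $Q$ of norm at most $\kappa\|z\|$. This last property is equivalent to $(E_0)$. In particular $(E_\theta)$ implies $(E_0)$.

**LEMMA 2.1.** *Under $(G_m)$, for $0<\|v\|\leqslant\gamma$, the open ball of $W$ with centre $Pg(v)$ and radius $c\|v\|^m$ is contained in $K$.*

PROOF: The set $Q_1$ consists of the unit vectors in the polar of $K$ in $W$. By $(G_m)$ and the bipolar theorem, the ball lies in $\overline K$. Since $K$ is convex, $\operatorname{int}\overline K=\operatorname{int}K$. ∎

The next lemma is the main tool. It combines the subdivision of B-splines [10] with successive corrections, an idea familiar from Michael's selection theorem [12].

**LEMMA 2.2.** *Let $0\leqslant\theta<1$, and let $H:X\to K$ be differentiable with*

$$\|H(u)\|\leqslant L,\qquad\|H(u+h)-H(u)-H'(u)h\|\leqslant L\|h\|^s\qquad(u,h\in X). \tag{2.1}$$

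*If $\theta>0$, assume $(E_\theta)$. If $\theta=0$, assume only that each value of $H$ has a preimage in $Q$ of norm at most $\kappa L$. Then for every integer $N\geqslant0$ there are $C^2$-maps $d_0,\dots,d_N:X\to Y$, with sum $\Phi$, such that*

$$\Phi(X)\subset Q,\qquad\|\Phi\|_\infty\leqslant C,\qquad\|P\Phi-H\|_\infty\leqslant C2^{-Ns}, \tag{2.2}$$

$$\|d_j^{(l)}\|_\infty\leqslant C2^{j(l-s\theta)}\qquad(l=0,1,2). \tag{2.3}$$

*The constant depends only on $n,s,\theta,\kappa,L$. If $\theta>0$, the maps $d_j$ do not depend on $N$.*

PROOF: Let $B$ be the tensor product of $n$ centred cubic B-splines. It is a nonnegative $C^2$-function supported in $[-2,2]^n$. With sums taken over $Z^n$, it satisfies

$$\sum_\nu B(u-\nu)=1,\qquad\sum_\nu\nu B(u-\nu)=u,\qquad B(u)=\sum_\mu a_\mu B(2u-\mu).$$

Here $(a_\mu)$ is the tensor power of the sequence $\frac18(1,4,6,4,1)$, indexed by $-2,\dots,2$. Hence, for every $\mu$,

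$$\sum_\nu a_{\mu-2\nu}=1,\qquad\sum_\nu a_{\mu-2\nu}\,2\nu=\mu. \tag{2.4}$$

For a bounded array $q=(q_\nu)$ in $Y$, put

$$\Sigma_jq(u)=\sum_\nu q_\nu B(2^ju-\nu),\qquad(\mathcal Rq)_\mu=\sum_\nu a_{\mu-2\nu}q_\nu.$$

Then

$$\Sigma_jq=\Sigma_{j+1}\mathcal Rq,\qquad\|(\Sigma_jq)^{(l)}\|_\infty\leqslant C2^{jl}\sup_\nu\|q_\nu\|\quad(l=0,1,2). \tag{2.5}$$

Call $q$ *admissible at level $j$* if $q_\nu\in Q$ and $Pq_\nu=H(2^{-j}\nu)$ for all $\nu$. In that case $\Sigma_jq$ and $\mathcal Rq$ take values in $Q$, because they are formed by finite convex combinations.

If $u=\sum t_\nu u_\nu$ is a convex combination of points within distance $\delta$ of $u$, then (2.1) gives $\|\sum t_\nu H(u_\nu)-H(u)\|\leqslant L\delta^s$. So the identities for $B$ and (2.4) show that an array admissible at level $j$ satisfies

$$\|P\Sigma_jq-H\|_\infty\leqslant CL2^{-js},\qquad\|P(\mathcal Rq)_\mu-H(2^{-j-1}\mu)\|\leqslant CL2^{-js}. \tag{2.6}$$

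If $\theta=0$, choose an array $q$ admissible at level $N$ and bounded by $\kappa L$. Take $d_N=\Sigma_Nq$ and $d_j=0$ for $j<N$.

If $\theta>0$, begin with an array $q^0$ admissible at level $0$ and bounded by $\kappa L$. Suppose that $q^j$ has been chosen, and put $M_j=L+\sup_\nu\|q^j_\nu\|$. Apply $(E_\theta)$ to the points $(\mathcal Rq^j)_\mu\in Q$ and $H(2^{-j-1}\mu)\in K$. By (2.6) we obtain an array $q^{j+1}$, admissible at level $j+1$, with

$$\|q^{j+1}_\mu-(\mathcal Rq^j)_\mu\|\leqslant\kappa(CL2^{-js})^\theta M_j^{1-\theta}\leqslant C2^{-js\theta}M_j. \tag{2.7}$$

Thus $M_{j+1}\leqslant(1+C2^{-js\theta})M_j$, and the sequence $(M_j)$ is bounded. Set

$$d_0=\Sigma_0q^0,\qquad d_{j+1}=\Sigma_{j+1}(q^{j+1}-\mathcal Rq^j).$$

By (2.5), $\Phi=\Sigma_Nq^N$. Now (2.2) follows from (2.6), and (2.3) follows from (2.5) and (2.7). ∎

## 3. INVEXITY CRITERIA

In this section $F$ is of class $C^{1,s-1}_{x_0}$. A kernel is called *normalised* if

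$$\eta(x)=x-x_0+O(\|x-x_0\|^s).$$

**THEOREM 3.1.** *Let $s\leqslant m<\infty$.*

*1. Condition $(G_m)$ holds if and only if every $C^{1,s-1}_{x_0}$-map $\widetilde F$ with $\widetilde F(x)-F(x)=o(\|x-x_0\|^m)$ is $Q$-invex near $x_0$.*

*2. Let $0\leqslant\theta<1$ and define $\alpha$ by (1.4). If $m>s$, assume $(E_\theta)$. If $m=s$, so that $\alpha=s$, no assumption on the cone is needed. Then $(G_m)$ holds if and only if there are $e\in Q\cap\operatorname{int}\Gamma$ and a normalised kernel $\eta$ of class $\Lambda^\alpha$ such that, near $x_0$,*

$$F(x)-F(x_0)-J\eta(x)\in\|x-x_0\|^me+Q. \tag{3.1}$$

*When $\alpha=1$, the kernel can be taken Lipschitz.*

PROOF: We may suppose that $x_0=0$.

1. *Sufficiency of $(G_m)$ in part 1.* The map $\widetilde F$ has the same value and derivative at $0$ as $F$. It satisfies $(G_m)$ with $c/2$ in place of $c$ on a smaller ball. Lemma 2.1 shows that it is $Q$-invex near $0$.

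2. *Necessity of $(G_m)$ in part 1.* Suppose that $(G_m)$ fails. Then there are $y_i\in Q_1$ and $v_i\neq0$, whose norms $t_i=\|v_i\|\leqslant1$ satisfy $t_{i+1}\leqslant t_i/4$, such that

$$\langle y_i,F(v_i)-F(0)\rangle<t_i^m/i.$$

Take a smooth function $\psi$ supported in $\{\|u\|\leqslant1/2\}$ with $\psi(0)=1$, and put

$$\widetilde F(v)=F(v)-\sum_ii^{-1}t_i^m\,\psi\big((v-v_i)/t_i\big)\,y_i.$$

The terms have disjoint supports, and their sum is $o(\|v\|^m)$. The derivative of the $i$th term has $(s-1)$-Hölder seminorm at most $Ct_i^{m-s}\leqslant C$. So $\widetilde F$ is of class $C^{1,s-1}_0$ and $\widetilde F'(0)=J$. But $\langle y_i,\widetilde F(v_i)-\widetilde F(0)\rangle<0$ for all $i$, which excludes (1.1).

3. *Necessity of $(G_m)$ in part 2.* For $y\in Q_1$, (3.1) gives $\langle y,F(v)-F(0)\rangle\geqslant\|v\|^m\langle y,e\rangle$. Since $e\in\operatorname{int}\Gamma$, the numbers $\langle y,e\rangle$ have a positive lower bound on $Q_1$.

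4. *Sufficiency of $(G_m)$ in part 2.* If $m=s$, then $\alpha$ does not depend on $\theta$, and we take $\theta=0$.

*(a) A linear right inverse.* By Lemma 2.1, $K$ spans $W$. Choose $b_1,\dots,b_d\in Q$ whose projections form a basis of $W$. Define a linear map $S:W\to Y$ by $S(Pb_l)=b_l$, and put $e_0=\sum b_l$ and $w=Pe_0$. (If $W=\{0\}$, these objects are zero.) Then $PS$ is the identity of $W$, and there is $\delta_0>0$ such that

$$S(w+z)\in Q\qquad(z\in W,\ \|z\|\leqslant\delta_0). \tag{3.2}$$

In particular $e_0\in Q\cap\operatorname{int}\Gamma$.

For small $\varepsilon>0$, the map $F-\varepsilon\|\cdot\|^me_0$ is of class $C^{1,s-1}_0$, has derivative $J$ at $0$, and satisfies $(G_m)$. Any kernel for this map is a kernel for $F$ satisfying (3.1) with $e=\varepsilon e_0$. It is therefore enough to construct a normalised kernel of the stated regularity for an arbitrary $F$ satisfying $(G_m)$.

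*(b) Dyadic annuli.* Choose a smooth $\chi\geqslant0$, supported in $\{1/2\leqslant\|u\|\leqslant2\}$, with $\sum_{i\in Z}\chi(2^iu)=1$ for $u\neq0$. Choose a smooth $\widetilde\chi:X\to[0,1]$ which equals $1$ on the support of $\chi$ and is supported in $\Omega=\{1/4\leqslant\|u\|\leqslant4\}$.

Let $r_i=2^{-i}$. For $i\geqslant i_0$, where $i_0\geqslant0$ is large, define

$$g_i(u)=r_i^{-s}Pg(r_iu)\qquad(\|u\|\leqslant5).$$

Since $g(0)=0$ and $g'(0)=0$, these maps are bounded in the $C^{1,s-1}$-norm. Constants below do not depend on $i$.

By Lemma 2.1, for $u\in\Omega$ the open ball with centre $g_i(u)$ and radius $4^{-m}c\,r_i^{m-s}$ lies in $K$. Fix $c_1>0$ with $2c_1\|w\|\leqslant4^{-m}c$, and put

$$\varepsilon_i=c_1r_i^{m-s},\qquad H_i=\widetilde\chi\,(g_i-\varepsilon_iw),$$

with $H_i=0$ outside $\Omega$. The maps $H_i$ take values in $K$ and satisfy (2.1) with a common $L$.

If $m>s$, Lemma 2.2 applies to them by $(E_\theta)$. If $m=s$, the values of $g_i-\varepsilon_iw$ on $\Omega$ lie in one compact subset of $\operatorname{int}K$, and hence in the convex hull of finitely many points of $K$. They therefore have uniformly bounded preimages in $Q$, and so do the values of $H_i$. Thus Lemma 2.2 applies in this case too.

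Let $N_i$ be the least integer $N\geqslant0$ for which the error bound $C2^{-Ns}$ in (2.2) is at most $\delta_0\varepsilon_i$. Then

$$2^{-N_i}r_i\geqslant C^{-1}r_i^{m/s}. \tag{3.3}$$

The lemma gives maps $\Phi_i=\sum_{j=0}^{N_i}d_{ij}:X\to Q$ with $\|P\Phi_i-H_i\|_\infty\leqslant\delta_0\varepsilon_i$. On the support of $\chi$ we have $g_i-P\Phi_i=\varepsilon_iw+(H_i-P\Phi_i)$. Hence, by (3.2),

$$\Phi_i+S(g_i-P\Phi_i)\in Q\qquad\text{on the support of }\chi. \tag{3.4}$$

*(c) The kernel.* Define

$$\Phi(v)=\sum_{i\geqslant i_0}r_i^s(\chi\Phi_i)(v/r_i),\qquad q(v)=\Phi(v)+SP\big(g(v)-\Phi(v)\big).$$

The map $\Phi$ is continuous, has compact support, and satisfies $\|\Phi(v)\|\leqslant C\|v\|^s$.

For $0<\|v\|\leqslant r_{i_0}$, the numbers $\chi(v/r_i)$, $i\geqslant i_0$, have sum $1$. So $q(v)$ is a nonnegative combination of the values of the maps (3.4) at the points $v/r_i$, and therefore $q(v)\in Q$. Also $q(0)=0$.

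Since $Pq=Pg$, the difference $g-q$ takes values in $J(X)$. Let $J^\dagger$ be the Moore–Penrose inverse of $J$, and put

$$\eta(v)=v+J^\dagger\big(g(v)-q(v)\big). \tag{3.5}$$

Then $F(v)-F(0)-J\eta(v)=q(v)\in Q$, so $\eta$ is a normalised kernel.

*(d) Regularity.* The map $g$ is of class $\Lambda^s$ and $\alpha\leqslant s$, so only $\Phi$ has to be estimated. Write

$$\phi_{ij}(v)=r_i^s(\chi d_{ij})(v/r_i),\qquad\lambda_{ij}=2^{-j}r_i.$$

By (2.3) and the product rule,

$$\|\phi_{ij}^{(l)}\|_\infty\leqslant Cr_i^{s(1-\theta)}\lambda_{ij}^{s\theta-l}\qquad(l=0,1,2). \tag{3.6}$$

For $j\leqslant N_i$, (3.3) gives $r_i\leqslant C\lambda_{ij}^{s/m}$. The right side of (3.6) is then at most $C\lambda_{ij}^{\alpha-l}$. Consequently

$$\sum_j\|\Delta_h^2\phi_{ij}\|_\infty\leqslant C\sum_j\min\{\lambda_{ij}^\alpha,\ \lambda_{ij}^{\alpha-2}\|h\|^2\}\leqslant C\|h\|^\alpha. \tag{3.7}$$

If $\alpha<2$, the last step follows by splitting the sum at $\lambda_{ij}=\|h\|$ into two geometric series. If $\alpha=2$, then $m=s=2$, and the number $N_i+1$ of terms does not depend on $i$.

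At most nine indices $i$ contribute to the values of $\Phi$ at $v-h$, $v$ and $v+h$. So (3.7) shows that $\Phi$ is of class $\Lambda^\alpha$.

Finally, let $\alpha=1$. Then $s\theta<1$, and (3.6) and (3.3) give

$$\sum_{j\leqslant N_i}\|\phi_{ij}'\|_\infty\leqslant Cr_i^{s(1-\theta)}\lambda_{iN_i}^{s\theta-1}\leqslant C.$$

At most six indices $i$ contribute at two given points, so $\Phi$ is Lipschitz. ∎

**COROLLARY 3.1.** *Let $F$ be a $C^{11}$-map near $x_0$. Suppose that (1.3) holds, or that (1.2) holds for some $C^{11}$-map. Then $(G_2)$ holds, and $F$ has a $C^{11}$-kernel $\eta$ with $\eta(x_0)=0$ and $\eta'(x_0)=I$.*

PROOF: The cone in (1.2) lies in $\overline\Gamma$, and $J^Ty=0$ for $y\in Q_1$. Hence (1.2) implies (1.3), as in [14, Corollary 3.1].

Suppose that $(G_2)$ fails. Take nonzero $v_i\to0$ and $y_i\in Q_1$ with $\langle y_i,g(v_i)\rangle<\|v_i\|^2/i$. By the second order Taylor formula of [7], $g(v_i)=\frac12M_i[v_i,v_i]$, where the components of $M_i$ belong to generalised Hessians at points tending to $x_0$. Generalised Hessians are locally bounded and have closed graph [7]. Passing to a subsequence, we obtain $M\in\partial^2F(x_0)$, $y\in Q_1$ and a unit vector $u$ with $\langle y,M[u,u]\rangle\leqslant0$. This contradicts (1.3).

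Now apply Theorem 3.1 with $m=s=2$. ∎

REMARK 3.1. Condition $(G_2)$ is strictly weaker than (1.3). Take $Q=R_+$, $x_0=0$ and $f(x)=x^2(2+\sin(3\log|x|))$, with $f(0)=0$. Then $(G_2)$ holds. However,

$$f''(x)=4-7\sin(3\log|x|)+9\cos(3\log|x|)$$

has negative cluster values at $0$.

REMARK 3.2. If $m$ is an integer and $F$ is of class $C^m$, then $(G_m)$ holds for $F$ exactly when it holds for the Taylor polynomial of degree $m$. So Theorem 3.1 is a derivative test of order $m$. For $s=2$ and under $(E_0)$, the tests of orders $2$, $3$ and $4$ give kernels which are respectively $C^{11}$, $C^{1,1/3}$ and Lipschitz.

The limiting case $m=\infty$ of (1.4) requires no growth condition.

**THEOREM 3.2.** *Let $Q$ be closed and let $(E_\theta)$ hold with $0<\theta<1$. If $F$ is $Q$-invex near $x_0$, then it has a normalised kernel of class $\Lambda^{s\theta}$.*

PROOF: Repeat steps (b)–(d) with $H_i=\widetilde\chi g_i$, which takes values in $K$ by invexity. Use the full series $\Phi_i=\sum_{j\geqslant0}d_{ij}$, which converges uniformly by (2.3). Since $Q$ is closed, (2.2) gives $\Phi_i(X)\subset Q$ and $P\Phi_i=H_i$. We may therefore take $q=\Phi$ in (3.5). As $r_i\leqslant1$, (3.6) yields (3.7) with $\alpha=s\theta$. ∎

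## 4. EXAMPLES

Throughout this section $x_0=0$. We first show that (1.4) is optimal, with the convention $s^2/\infty=0$.

**THEOREM 4.1.** *Let $1<s\leqslant2$, $0<\theta<1$ and $s<m\leqslant\infty$. There are a closed convex cone $Q\subset R^4$ and a $C^{1,s-1}_0$-map $F:R^2\to R^4$ with the following properties.*

*1. Condition $(E_\theta)$ holds, $F$ is $Q$-invex near $0$, and $(G_m)$ holds if $m<\infty$.*

*2. No kernel for $F$ is of class $\Lambda^\beta$ with $\beta>\alpha$.*

PROOF:

1. *The cone.* Let

$$K=\{z\in R^3:\ 0\leqslant z_3\leqslant2z_1,\ |z_2|^s\leqslant z_1^{s-1}z_3\}.$$

This is a closed convex cone, and $w=(1,0,1)$ is an interior point. For $|t|\leqslant1$ put

$$\ell_t(z)=z_3-s|t|^{s-1}\operatorname{sgn}(t)\,z_2+(s-1)|t|^sz_1.$$

For $z\in K$ and $\lambda>0$, Young's inequality gives

$$s|t|^{s-1}|z_2|\leqslant\lambda z_3+(s-1)\lambda^{-1/(s-1)}|t|^sz_1.$$

Taking $\lambda=1$ and $\lambda=2$, and writing $\mu=(s-1)/2$, we find that on $K$

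$$\ell_t\geqslant0,\qquad\ell_0+\ell_t\geqslant\mu|t|^sz_1. \tag{4.1}$$

Define on $K$

$$\psi_t(z)=z_1^{1-\theta}\ell_t(z)^\theta,\qquad\varphi(z)=\sup_{|t|\leqslant1}\big(\mu^\theta|t|^{s\theta}z_1-\psi_t(z)\big).$$

These functions are positively homogeneous, $\psi_t$ is concave, and $\varphi$ is convex. By (4.1) and the subadditivity of $a\mapsto a^\theta$, we have $\varphi\leqslant\psi_0$.

On $K$ we have $\ell_t(z)\leqslant Cz_1$. Also $b^\theta|a^{1-\theta}-b^{1-\theta}|\leqslant|a-b|$ for $a,b\geqslant0$. It follows that, uniformly in $t$,

$$|\psi_t(z)-\psi_t(z')|\leqslant C\|z-z'\|^\theta(\|z\|+\|z'\|)^{1-\theta}. \tag{4.2}$$

The same bound then holds for $\varphi$. Hence

$$Q=\{(z,\tau):\ z\in K,\ \varphi(z)\leqslant\tau\leqslant\psi_0(z)\}$$

is a closed convex cone which projects onto $K$.

If $J(X)$ is the $\tau$-axis, then $(E_\theta)$ holds. Indeed, given $(z,\tau)\in Q$ and $z'\in K$, take the point of $[\varphi(z'),\psi_0(z')]$ nearest to $\tau$ and use (4.2) for $\varphi$ and $\psi_0$.

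2. *The map.* With $r=\|v\|$, let

$$F(v)=(Z(v),v_1),\qquad Z(v)=(r^s,\ r^{s-2}v_1v_2,\ |v_2|^s)+r^mw,\qquad Z(0)=0.$$

The term $r^mw$ is omitted if $m=\infty$. This map is of class $C^{1,s-1}_0$, and $Jv=(0,v_1)$. The first summand of $Z$ lies in $K$, and $w\in\operatorname{int}K$. This proves part 1.

3. *The lower bound.* Let $\eta$ be any kernel and put $\tau(v)=v_1-\eta_1(v)$. Then $\varphi(Z(v))\leqslant\tau(v)\leqslant\psi_0(Z(v))$ near $0$.

Take $v=(\rho,0)$ and $h=(0,\rho t)$, with $\rho>0$ small and $0<t\leqslant1$. Put $\omega=\rho^{m-s}$, or $\omega=0$ if $m=\infty$. Since $Z(v)=\rho^s(1+\omega,0,\omega)$, we have

$$\tau(v)\leqslant2\rho^s\omega^\theta.$$

With $R=(1+t^2)^{1/2}$, the first summand of $Z(v\pm h)$ is $\rho^s(R^s,\pm R^{s-2}t,t^s)$. The value of $\ell_{\pm t}$ at this vector is

$$\rho^st^s\big(1-sR^{s-2}+(s-1)R^s\big)\leqslant C\rho^st^{s+2}.$$

Therefore $\ell_{\pm t}(Z(v\pm h))\leqslant C\rho^s(t^{s+2}+\omega)$. The first coordinate of $Z(v\pm h)$ lies between $\rho^s$ and $C\rho^s$, so the definition of $\varphi$ gives

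$$\tau(v\pm h)\geqslant\rho^s\big[\mu^\theta t^{s\theta}-C(t^{s+2}+\omega)^\theta\big].$$

Combining these estimates, we obtain

$$\Delta_h^2\tau(v)\geqslant\rho^{s(1-\theta)}\|h\|^{s\theta}\big[2\mu^\theta-C(t^2+\omega t^{-s})^\theta\big].$$

If $m<\infty$, take $t=T\omega^{1/s}$ with $T$ large and fixed, and let $\rho\to0$. Then $\|h\|=T\rho^{m/s}$, and the bracket is eventually at least $\mu^\theta$. If $m=\infty$, fix an arbitrarily small $\rho$ and let $t\to0$.

In both cases $|\Delta_h^2\eta_1(v)|\geqslant C^{-1}\|h\|^\alpha$ along a sequence with $h\to0$. This proves part 2. ∎

REMARK 4.1. Since $(E_\theta)$ implies $(E_0)$, letting $\theta\to0$ shows that the exponent $s^2/m$ cannot be increased under $(E_0)$ either. For $m=s<2$, take $Q=\{0\}\subset R$ and $F(x)=x+|x|^s$. The only kernel is $F$ itself, so the exponent $s$ is optimal. The case $m=s=2$ is covered by the next example.

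EXAMPLE 4.1. Let $X=R^3$. Let $\mathcal S$ be the space of symmetric $2\times2$ matrices and $\mathcal S_+$ its positive semidefinite cone, which is a second order cone. Take

$$Y=\mathcal S\times\mathcal S\times R^2,\qquad Q=\mathcal S_+\times\mathcal S_+\times R_+^2,$$

$$\Xi(\xi)=\begin{pmatrix}\xi_1&\xi_2\\ \xi_2&\xi_3\end{pmatrix},\qquad J\xi=(-\Xi(\xi),\ \Xi(\xi),\ -\xi_2,\ -\xi_2).$$

Then $Q\cap J(X)=\{0\}$. By compactness $\|q\|\leqslant C\|Pq\|$ on $Q$, so $(E_0)$ holds.

Let $b\geqslant0$ be a nondecreasing function such that $b(\|v\|)$ is of class $C^{11}$ and is $O(\|v\|^2)$. With $\hat v=(v_1,v_2)^T$, put

$$U(v)=\hat v\hat v^T+b(\|v\|)I,\qquad F(v)=Jv+(0,\ U(v),\ 0,\ -v_1v_2).$$

A map $\eta(v)=v+\zeta(v)$ is a kernel exactly when, near $0$,

$$0\preceq\Xi(\zeta(v))\preceq U(v),\qquad\zeta_2(v)\geqslant\max\{0,v_1v_2\}. \tag{4.3}$$

One solution is $\Xi(\zeta)=\hat v\hat v^T$ for $v_1v_2\geqslant0$ and $\zeta=0$ otherwise, and it works even for $b=0$. Moreover $(0,I,0,0)\in\operatorname{int}\Gamma$, because $(0,I,0,0)-J\xi\in\operatorname{int}Q$ for $\xi=(1/2,1/4,1/2)$. Hence $F$ is always $Q$-invex, and $(G_m)$ holds if $b(r)=\varepsilon r^m$ with $\varepsilon>0$.

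Let $v=(\rho,\rho t,0)$ with $\rho>0$, and let $u=(-t,1)^T$. Then

$$\sigma:=u^TU(v)u=(1+t^2)\,b(\|v\|).$$

If $t<0$, (4.3) gives $t^2\zeta_1\leqslant u^T\Xi(\zeta)u\leqslant\sigma$. If $t>0$, the same argument applies to $U-\Xi(\zeta)$, whose off-diagonal entry is nonpositive. Thus every kernel satisfies

$$0\leqslant\zeta_1\leqslant\frac{\sigma}{t^2}\quad(t<0),\qquad\qquad\rho^2-\frac{\sigma}{t^2}\leqslant\zeta_1\leqslant\rho^2+b(\|v\|)\quad(t>0). \tag{4.4}$$

We draw three conclusions.

- *If $b=0$, no kernel is continuous in a neighbourhood of $0$.* This is immediate from (4.4). So Theorem 3.2 cannot give a continuous kernel under $(E_0)$ alone.

- *If $0<b(r)=o(r^2)$ for $r>0$, there is no $C^{11}$-kernel. If $b(r)=r^m$ with $m>2$, the best exponent is exactly $4/m$.* Put $T^2=12b(2\rho)/\rho^2$, and take $\rho$ so small that $3T\leqslant1$. At $t=-3T,-T,T$ we have $\sigma\leqslant2b(2\rho)$. By (4.4), the second difference of $\zeta_1$ over these three points is at least
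$$\rho^2-6b(2\rho)/T^2=\rho^2/2.$$
Its step satisfies $\|h\|^2=48b(2\rho)$. This proves the first assertion and shows that the exponent cannot exceed $4/m$. Theorem 3.1 attains that value. For even $m$ the map $F$ is a polynomial.

- *If $b(r)=\varepsilon r^2$ with $0<\varepsilon<1/21$, then $F$ is quadratic and satisfies (1.3), but no kernel is twice differentiable at $0$.* Suppose that one is. Since $\zeta=O(\|v\|^2)$ by (4.3), the quotient $\zeta_1(\rho,\rho t,0)/\rho^2$ tends, as $\rho\to0$, to a polynomial $f(t)$ of degree at most $2$. By (4.4),
$$f(1)-f(-1)\geqslant1-8\varepsilon,\qquad f(2)-f(-2)\leqslant1+5\varepsilon.$$
The identity $f(2)-f(-2)=2(f(1)-f(-1))$ then forces $\varepsilon\geqslant1/21$. So $C^{11}$ cannot be replaced by $C^2$ in Corollary 3.1.

EXAMPLE 4.2. For $m>s$, the error bound cannot be omitted from part 2 of Theorem 3.1. Choose $N$ with $N(m-s)>s$, and let

$$Q=\{q\in R^3_+:\ q_1^{N+1}\leqslant q_2^Nq_3\},\qquad F(x)=(|x|^s,\ |x|^m,\ x)\quad(x\in R).$$

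The cone $Q$ is closed and convex, and $\overline K=R^2_+$. Hence $(G_m)$ holds. Every kernel satisfies $x-\eta(x)\geqslant|x|^{s-N(m-s)}$ for small $x\neq0$, so it is unbounded near $0$.

## 5. CRITERIA FOR PARTICULAR CONES

We now verify the error bound in two situations.

**THEOREM 5.1.** *Let $F$ be a $C^{11}$-map near $x_0$, let $2\leqslant m<\infty$, and let $Q$ be closed with $Q\cap J(X)=\{0\}$.*

*1. If $(G_m)$ holds, then $F$ has a normalised kernel of class $\Lambda^{4/m}$.*

*2. Suppose also that $Q=\{(t,w)\in R\times R^{k-1}:|w|\leqslant t\}$, where the norm $|\cdot|$ satisfies, for some $p\geqslant2$ and $c_0>0$,*

$$|(u+u')/2|\leqslant1-c_0|u-u'|^p\qquad(|u|,|u'|\leqslant1). \tag{5.1}$$

*If $F$ is $Q$-invex near $x_0$, it has a normalised kernel of class $\Lambda^{2/p}$. If $(G_m)$ holds, it has one with exponent $2/p+4(1-1/p)/m$.*

PROOF: By compactness,

$$\|q\|\leqslant C\|Pq\|\qquad(q\in Q). \tag{5.2}$$

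This gives $(E_0)$, and part 1 follows from Theorem 3.1. For part 2 it suffices, by Theorems 3.1 and 3.2, to prove $(E_{1/p})$.

Let $q=(t,w)\in Q$ and $z\in K$. By homogeneity we may assume that $\|q\|+\|z\|=1$. Let $q'=(t',w')$ be the point of $Q\cap P^{-1}(z)$ nearest to $q$. Put $D=\|q'-q\|$ and $\delta=\|z-Pq\|$. We must show that $D\leqslant C\delta^{1/p}$.

By (5.2), $D$ is bounded, so we may suppose that $\delta$ is small. Then (5.2) shows that $t$, $t'$ and $\|Pq\|$ lie between two fixed positive constants.

Let $a=|w/t-w'/t'|$. We have $q'=(t'/t)q+d$ with $\|d\|\leqslant Ca$. Applying $P$ gives $|t'/t-1|\leqslant C(\delta+a)$, and hence

$$D\leqslant C(\delta+a). \tag{5.3}$$

The vector $(w+w')/(t+t')$ is a convex combination of $w/t$ and $w'/t'$ with weights bounded away from zero. By (5.1), its norm is at most $1-C^{-1}a^p$. So the midpoint $\bar q=(q+q')/2$ is the centre of a closed ball of radius $c_2a^p$ contained in $Q$, for a fixed $c_2>0$.

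If $c_2a^p\leqslant\delta$, then (5.3) gives the required bound. Otherwise the point $\bar q+(z-Pq)/2$ belongs to $Q\cap P^{-1}(z)$. The choice of $q'$ then gives $D\leqslant D/2+\delta/2$, that is, $D\leqslant\delta$. ∎

REMARK 5.1. Inequality (5.1) holds for the $\ell_p$-norm with $p\geqslant2$. We do not claim that part 2 is optimal for any particular norm. The optimality proved in Section 4 refers to the class of all cones satisfying $(E_\theta)$.

REMARK 5.2. A kernel is a selection of the convex-valued map $x\mapsto\{\xi:F(x)-F(x_0)-J\xi\in Q\}$. Fefferman, Israel and Luli [4] reduce the existence of a smooth selection of such a map to uniform estimates on finite sets of bounded cardinality. Their principle leaves open whether the estimates hold in a given problem. Theorem 3.1 obtains the selection from the multipliers alone when $m=s$, and from the multipliers and $(E_\theta)$ when $m>s$.

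Jiang and Luli [9] study smooth solutions of finite systems of linear inequalities in one variable. Such systems satisfy Hoffman's bound when their coefficients are constant, which corresponds to $\theta=1$. The scalar model for that endpoint is Ilmanen's insertion lemma [3]. We have not treated the endpoint here.

REMARK 5.3. Inclusion (3.1) is a local form, of order $m$, of the strong invexity studied by Jeyakumar [5]. Theorem 3.1 shows that, under its hypotheses, a strongly invex map in this sense always has a kernel with exponent (1.4), even if the kernel originally given is discontinuous.
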